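# A Potential-Function Proof for Safe Online Convex Optimization with Multi-Point Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutchinson and Alizadeh showed that $d+1$ function evaluations per round suffice to obtain $\mathcal O(d\sqrt T)$ regret without ever violating an unknown smooth and strongly convex constraint. We give a simpler proof of their theorem, with the same algorithm, parameters and constants. One identity shows both that the algorithm is well-defined and that its steps are long enough. The regret bound then comes from telescoping one potential, which removes the need for a separate bound on the distance between the algorithm's two iterates. The same calculation gives $\mathcal O(\sqrt{dT})$ regret after retuning the step size, and a bound independent of $d$ after also retuning the shrinkage parameter.

## 1 Introduction

In online convex optimization (OCO), a player commits to an action before seeing each of $T$ convex costs and competes with the best fixed action (Zinkevich, 2003). In safe OCO, every action must also satisfy a constraint that the player can learn about only by acting.

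Hutchinson and Alizadeh (2024a), hereafter HA, consider the case where the only feedback is the value of the cost and of the constraint at $d+1$ played points per round. Their algorithm, MP-ROGD, maintains an *optimistic iterate* $\tilde x_t$, which performs gradient descent and may be infeasible, and a *played iterate* $x_t$, which follows it safely. Their proof of safety and $\mathcal O(d\sqrt T)$ regret passes through four propositions and three lemmas, including two inductions.

We prove the same theorem with one proposition and one lemma, together with the standard error bound for forward differences. Two observations make this possible.

1. The algorithm's line search need not be shown feasible separately. Exhibiting the step $1/\kappa$, where $\kappa$ is the condition number of the constraint, gives feasibility and progress at once.
2. The lag $\|\tilde x_t-x_t\|$ need not be bounded separately. If it is added to the usual gradient descent potential with the right weight, its decrease pays for the cost of playing $x_t$ instead of $\tilde x_t$.

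### 1.1 Related Work

The closest work is HA, whose proof is the only earlier one of this theorem that we know. We retain three of its ingredients: the quadratic bounds on the constraint, the trial step $1/\kappa$, and the use of the projection inequality at both the comparator and the played iterate. HA attribute the optimistic and pessimistic sets to their first-order algorithm (Hutchinson and Alizadeh, 2024b), and the multi-point model and gradient estimates to Agarwal, Dekel and Xiao (2010). Section 5 says which parts of their argument we remove.

Other work on unknown constraints treats different algorithms and feedback. Chaudhary and Kalathil (2022) and Hutchinson, Chen and Alizadeh (2025) study linear constraints observed with noise. Sridharan and Yoo (2025) use regression oracles. Hutchinson and Alizadeh (2025) obtain safety from first-order feedback through Polyak steps, and Zhang (2026) refines the analysis of that method.

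Potential functions are a standard way to analyze gradient methods; see Bansal and Gupta (2019). The quadratic part of our potential is that of Zinkevich (2003). Charging a Lipschitz multiple of the distance between an infeasible iterate and the played point also appears in the constraint reduction of Cutkosky and Orabona (2018). There the distance modifies the losses given to the algorithm, whereas here it appears only in the analysis.

## 2 Preliminaries

### 2.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $e_1,\dots,e_d$ for the standard basis, and $[T]=\{1,\dots,T\}$. Projection onto a nonempty closed convex set $\mathcal K$ satisfies the *projection inequality*
$$\|\Pi_{\mathcal K}(z)-v\|\le\|z-v\|\qquad(z\in\mathbb R^d,\ v\in\mathcal K).$$
A differentiable convex function $\phi$ is *$L$-smooth* if $\phi(y)-\phi(x)-\nabla\phi(x)^\top(y-x)$ is at most $\frac L2\|y-x\|^2$ throughout its domain. It is *$M$-strongly convex* if this quantity is at least $\frac M2\|y-x\|^2$.

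### 2.2 Problem Setup

The player knows a closed convex set $\mathcal X\subseteq\mathbb R^d$ but not the convex constraint $g:\mathcal X\to\mathbb R$. The feasible set is $\mathcal Y=\{x\in\mathcal X:g(x)\le0\}$. In round $t\in[T]$, the player selects $x_{t,1},\dots,x_{t,d+1}$, an adversary selects a convex cost $f_t:\mathcal X\to\mathbb R$, and the values of $f_t$ and $g$ at the selected points are revealed. All selected points must lie in $\mathcal Y$. With $x_*$ a minimizer of $\sum_tf_t$ over $\mathcal Y$, the regret is
$$R_T=\sum_{t=1}^T\frac1{d+1}\sum_{i=1}^{d+1}\big(f_t(x_{t,i})-f_t(x_*)\big).$$

### 2.3 Assumptions

We use the five assumptions of HA. All constants are positive and known to the player.

**Assumption 1.** Each $f_t$ is differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 2.** The diameter of $\mathcal X$ is at most $D$.

**Assumption 3.** The function $g$ is $L$-smooth and $M$-strongly convex, and $\kappa:=L/M>1$.

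**Assumption 4.** We have $r\mathbb B\subseteq\mathcal Y$ and $g(\mathbf 0)\le-\epsilon$.

**Assumption 5.** Each $f_t$ is $L$-smooth.

Assumption 5 belongs to HA's setting and is used in their proof, although their theorem statement does not list it. Appendix C shows that the theorem is false without it.

## 3 Algorithm

We analyze the algorithm of HA without modification. Its estimator and sets are defined in Sections 3.1 and 3.2.

> **Algorithm 1 (MP-ROGD).** Given $\eta>0$, $\delta>0$ and $\alpha\in(0,1)$, start from $x_1=\tilde x_1=\mathbf 0$. For $t=1,\dots,T$:
>
> 1. Play $x_t$ and $x_t+\delta e_i$ for $i\in[d]$. Form $h_t=\tilde\nabla f_t(x_t)$ and the sets $\mathcal Y_t^o,\mathcal Y_t^p$.
> 2. $\tilde x_{t+1}=\Pi_{\mathcal Y_t^o}(\tilde x_t-\eta h_t)$.
> 3. $\gamma_t=\max\{\mu\in[0,1]:x_t+\mu(\tilde x_{t+1}-x_t)\in\mathcal Y_t^p\}$.
> 4. $x_{t+1}=(1-\alpha)\big(x_t+\gamma_t(\tilde x_{t+1}-x_t)\big)$.

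### 3.1 Gradient Estimation

Consider a round whose played points lie in $\mathcal X$. For $\phi\in\{f_t,g\}$, define
$$\tilde\nabla\phi(x_t)=\sum_{i=1}^d\frac{\phi(x_t+\delta e_i)-\phi(x_t)}{\delta}\,e_i,\qquad c=\tfrac12\sqrt d\,L\delta D.$$
By convexity and smoothness, each coordinate of $\tilde\nabla\phi(x_t)-\nabla\phi(x_t)$ lies in $[0,L\delta/2]$. Hence
$$\|\tilde\nabla\phi(x_t)-\nabla\phi(x_t)\|\le c/D.\tag{1}$$
Thus replacing the gradient by its estimate changes its inner product with any $y-z$, where $y,z\in\mathcal X$, by at most $c$.

### 3.2 Optimistic and Pessimistic Action Sets

In the same round, define the quadratics
$$\begin{aligned}\ell_t(x_t+v)&=g(x_t)-c+\tilde\nabla g(x_t)^\top v+\tfrac M2\|v\|^2,\\ u_t(x_t+v)&=g(x_t)+c+\tilde\nabla g(x_t)^\top v+\tfrac L2\|v\|^2.\end{aligned}$$
The optimistic set is $\mathcal Y_t^o=\{x\in\mathcal X:\ell_t(x)\le0\}$, and the pessimistic set is $\mathcal Y_t^p=\{x\in\mathcal X:u_t(x)\le0\}$. Both are closed and convex. Assumption 3 and (1) give $\ell_t\le g\le u_t$ on $\mathcal X$, so
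$$\mathcal Y_t^p\subseteq\mathcal Y\subseteq\mathcal Y_t^o.\tag{2}$$

### 3.3 Validity and Safety Guarantee

The radius $\delta$ enters the analysis only through the conditions
$$c+G\delta\le\frac1T,\qquad(\kappa+1)c\le(\kappa-1)\alpha\epsilon,\qquad\delta\le\alpha r.\tag{3}$$

**Proposition 1 (Validity, safety and progress).** *Under Assumptions 2–4 and (3), every round of Algorithm 1 is well-defined, plays only points of $\mathcal Y$, and has $\gamma_t\ge1/\kappa$.*

The proof is in Appendix A. In particular, (1) and (2) apply in every round.

## 4 Regret Analysis

The following is the main theorem of HA.

**Theorem 2.** *Under Assumptions 1–5, run Algorithm 1 with any $\eta>0$ and with*
$$\alpha=\min\left(\frac12,\ \frac{dG}{D}\Big(1-\frac1\kappa\Big)\eta\right),\qquad\delta=\min\left(\frac1{(\frac12\sqrt dLD+G)T},\ \frac{2(\kappa-1)\alpha\epsilon}{(\kappa+1)\sqrt dLD},\ \alpha r\right).$$
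*Then every played point lies in $\mathcal Y$, and*
$$R_T\le2d^2G^2\Big(\kappa-\frac34\Big)\eta T+\frac{D^2}{2\eta}+1.\tag{4}$$
*For $\eta=D\big/\big(2\sqrt{(d/4+\kappa-1)dG^2T}\big)$, we also have*
$$R_T\le2DG\sqrt{d\Big(\frac d4+\kappa-1\Big)T}+1.\tag{5}$$

**Proof sketch.** This $\delta$ is the largest that satisfies (3), so Proposition 1 gives safety. For the regret, we use the potential
$$\Phi_t=\frac1{2\eta}\|\tilde x_t-x_*\|^2+\kappa G\,\|\tilde x_t-x_t\|.$$
Projection onto $\mathcal Y_t^o$ increases neither distance, because both $x_*$ and $x_t$ lie in that set. The line search then removes at least a $1/\kappa$ fraction of the lag. With the weight $\kappa G$, this releases $G\|\tilde x_t-x_t\|$, up to terms of order $\eta$ and $\alpha$. That amount covers the extra cost of playing $x_t$. The complete proof is in Appendix B.

### 4.1 Supporting Lemma

The next lemma makes this accounting precise. It requires no relation between $\alpha$ and $\eta$.

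**Lemma 3.** *Suppose that Assumptions 1–5 and (3) hold, and that $\|h_t\|\le H$ for all $t$. Put*
$$B=\tfrac12\eta H^2+(\kappa-1)\eta GH+\kappa\alpha GD.$$
*Then every played point satisfies*
$$f_t(x_{t,i})-f_t(x_*)\le\Phi_t-\Phi_{t+1}+B+\frac1T.$$
*Consequently, $R_T\le\frac{D^2}{2\eta}+BT+1$.*

HA bound $\|h_t\|$ by $dG$. Using sharper values of $H$ in Lemma 3 improves the dependence on the dimension.

**Corollary 4.** *Under Assumptions 1–5, let $\delta$ be determined from $\alpha$ as in Theorem 2. With either choice below, every played point lies in $\mathcal Y$.*

*(i) If $\eta=D/\big(G\sqrt{(4\kappa-3)dT}\big)$ and $\alpha$ is as in Theorem 2, then*
$$R_T\le DG\sqrt{(4\kappa-3)dT}+1.$$

*(ii) If $H=G+\frac1{DT}$, $\eta=D/\big(H\sqrt{(2\kappa-1)T}\big)$ and $\alpha=\min\big(\frac12,\frac1{\kappa GDT}\big)$, then*
$$R_T\le\big(DG+\tfrac1T\big)\sqrt{(2\kappa-1)T}+2.$$

## 5 Comparison with the Original Proof

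Both proofs use the elementary facts (1) and (2). The remaining stages compare as follows.

| Stage in HA | In this proof |
|---|---|
| Prove $x_t\in\mathcal Y_t^p$ by induction, under its own threshold on $\delta$. | This membership and threshold are never used. |
| Deduce safety, and then prove $\gamma_t\ge1/\kappa$ separately. | The step $1/\kappa$ closes the safety induction, which is the only induction. |
| Introduce a radius $\rho$, tie $\eta$ and $\alpha$ to it, and prove $\lVert\tilde x_t-x_t\rVert\le\rho$ by a second induction. | No radius or uniform bound is needed. The lag cancels within each round. |
| Bound the linearized regret of the optimistic iterates, then combine it with the other sums in a regret decomposition. | One potential telescopes to the regret of the played points. |

## 6 Conclusion

The guarantees of MP-ROGD follow from one identity between its quadratic models and a three-line estimate of one potential. The argument also shows that the factor $d$ in the original bound can be removed by retuning. It still relies on $d+1$ evaluations per round to obtain (1), so HA's question of safety with one or two evaluations is not addressed here.

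## Appendix A. Proof of Proposition 1

We show by induction that $x_t\in(1-\alpha)\mathcal Y$, and obtain the claims for round $t$ along the way. The base case is $x_1=\mathbf 0$.

Let $x_t=(1-\alpha)y$ with $y\in\mathcal Y$. Each played point equals $(1-\alpha)y+\alpha w$ for some $w$ with $\|w\|\le\delta/\alpha\le r$, so it lies in the convex set $\mathcal Y$. Thus (2) holds in this round, $\mathcal Y_t^o$ is nonempty, and $\tilde x_{t+1}$ is defined. Convexity also gives
$$g(x_t)\le(1-\alpha)g(y)+\alpha g(\mathbf 0)\le-\alpha\epsilon.$$

Put $v=\tilde x_{t+1}-x_t$. Since $L/\kappa=M$, we have the identity
$$\kappa\,u_t(x_t+v/\kappa)=\ell_t(\tilde x_{t+1})+\big[(\kappa-1)g(x_t)+(\kappa+1)c\big].$$
The first term is nonpositive because $\tilde x_{t+1}\in\mathcal Y_t^o$, and the bracket is nonpositive by (3). The point $x_t+v/\kappa$ lies in $\mathcal X$ by convexity, and hence in $\mathcal Y_t^p$. So the compact set in line 3 contains $1/\kappa$, and $\gamma_t$ exists and is at least $1/\kappa$. Finally, $x_{t+1}\in(1-\alpha)\mathcal Y_t^p\subseteq(1-\alpha)\mathcal Y$. ∎

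## Appendix B. Proofs from Section 4

### B.1 Proof of Lemma 3

Line 4 of the algorithm can be written as
$$\tilde x_{t+1}-x_{t+1}=(1-\alpha)(1-\gamma_t)(\tilde x_{t+1}-x_t)+\alpha\tilde x_{t+1}.$$
Here $\kappa(1-\gamma_t)\le\kappa-1$ by Proposition 1, and $\|\tilde x_{t+1}\|\le D$ because $\mathbf 0,\tilde x_{t+1}\in\mathcal X$. Therefore
$$\begin{aligned}
\Phi_{t+1}&\le\frac1{2\eta}\|\tilde x_{t+1}-x_*\|^2+(\kappa-1)G\|\tilde x_{t+1}-x_t\|+\kappa\alpha GD\\
&\le\frac1{2\eta}\|\tilde x_t-\eta h_t-x_*\|^2+(\kappa-1)G\|\tilde x_t-\eta h_t-x_t\|+\kappa\alpha GD\\
&\le\Phi_t-\Big[h_t^\top(\tilde x_t-x_*)+G\|\tilde x_t-x_t\|\Big]+B.
\end{aligned}$$
The second line is the projection inequality, which applies since $x_*,x_t\in\mathcal Y\subseteq\mathcal Y_t^o$. The third expands the square and uses the triangle inequality and $\|h_t\|\le H$.

The same bracket bounds the cost. Since $f_t$ is $G$-Lipschitz and convex,
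$$\begin{aligned}
f_t(x_{t,i})-f_t(x_*)&\le G\delta+\nabla f_t(x_t)^\top\big((\tilde x_t-x_*)+(x_t-\tilde x_t)\big)\\
&\le G\delta+c+\Big[h_t^\top(\tilde x_t-x_*)+G\|\tilde x_t-x_t\|\Big],
\end{aligned}$$
where the second line uses (1) and Cauchy–Schwarz. Adding the last two displays and using $G\delta+c\le1/T$ proves the first claim. For the second, average over $i$, sum over $t$, and use $\Phi_1\le D^2/(2\eta)$ and $\Phi_{T+1}\ge0$. ∎

### B.2 Proof of Theorem 2

The three entries in the definition of $\delta$ give the three conditions in (3). Safety therefore follows from Proposition 1.

Each coordinate of $h_t$ is a difference quotient of a $G$-Lipschitz function, so Lemma 3 applies with $H=\sqrt d\,G$. Both $(\kappa-1)\eta GH$ and, by the choice of $\alpha$, $\kappa\alpha GD$ are at most $(\kappa-1)dG^2\eta$. Hence
$$R_T\le2dG^2\Big(\kappa-\frac34\Big)\eta T+\frac{D^2}{2\eta}+1.\tag{6}$$
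Since $d\le d^2$, this gives (4). For (5), replace $\kappa-\frac34$ in (6) by its upper bound $\frac d4+\kappa-1$. At the stated $\eta$, each of the first two terms then equals $DG\sqrt{d(d/4+\kappa-1)T}$. ∎

### B.3 Proof of Corollary 4

Safety again follows from Proposition 1. Part (i) is (6) at the stated $\eta$. For part (ii), (1) and (3) give $\|h_t\|\le G+c/D\le H$. Since $G\le H$ and $\kappa\alpha GD\le1/T$, Lemma 3 yields
$$R_T\le\frac{D^2}{2\eta}+\Big(\kappa-\frac12\Big)H^2\eta T+2=DH\sqrt{(2\kappa-1)T}+2.\qquad∎$$

## Appendix C. Assumption 5 Cannot Be Dropped

This example is not used in the proofs above. Take $d=2$, $\mathcal X=\mathbb B$ and $g(x)=\|x\|^2-1$, with $D=M=2$, $L=4$, $r=\epsilon=1$ and $G=3$. Let $\eta,\alpha,\delta$ be the parameters prescribed for (5). In every round, use the cost
$$f_t(a,b)=\sqrt{3(a-b)^2+\delta^2}-\delta-a-b.$$
It is convex and differentiable, with gradient norm at most $\sqrt8$, so Assumptions 1–4 hold.

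The cost vanishes at $\mathbf 0$, $\delta e_1$ and $\delta e_2$. Thus $h_t=\mathbf 0$ in every round, both iterates stay at the origin, and the player pays zero. The feasible point $(\frac12,\frac12)$ costs $-1$ per round, so $R_T\ge T$. For large $T$, this exceeds the value $12\sqrt{3T}+1$ of the bound (5).
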